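# The Steerability Constraint for Partial Differential Operators from Taylor's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial differential operators (PDOs) can serve as layers of an equivariant network, provided that they commute with the symmetries of the data. Jenner & Weiler (2022) showed that this happens exactly when the polynomial defining the operator obeys a $G$-steerability constraint. The usual proofs follow higher derivatives through a change of coordinates or rely on Fourier analysis. We give a short proof that does neither. On a plane wave, equivariance is the constraint itself. On a field that vanishes to high order at a point, equivariance at that point reads $0=0$. A Taylor expansion in the variables $e^{y_1},\dots,e^{y_d}$ splits every smooth field into these two kinds. The proof covers all dimensions, orders, representations and groups $G\le \mathrm{GL}(d,\mathbb R)$.

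$$
\begin{array}{ccc}
(\xi,\ v) & \xrightarrow{\quad D(P)\quad} & \big(\xi,\ P(\xi)v\big)\\[4pt]
\big\downarrow\, g & & \big\downarrow\, g\\[4pt]
\big(g^{-T}\xi,\ \rho_{\rm in}(g)v\big) & \xrightarrow{\quad D(P)\quad} & \big(g^{-T}\xi,\ \ ?\ \big)
\end{array}
$$

**Figure 1:** A plane wave $e^{\xi\cdot y}v$ is specified by its frequency $\xi$ and amplitude $v$. Applying the PDO first gives the final amplitude $\rho_{\rm out}(g)P(\xi)v$. Applying the symmetry first gives $P(g^{-T}\xi)\rho_{\rm in}(g)v$. The steerability constraint says that the two agree.

## 1 Introduction

An equivariant network is assembled from layers that commute with a group of transformations, so the first task in designing one is to find out which layers qualify. For PDOs between feature fields on $\mathbb R^d$, the main theorem of Jenner & Weiler (2022) answers this with one equation for a matrix of polynomials.

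The equation is easy to guess. Physicists study a linear system by sending a plane wave through it, and doing so here produces the constraint at once (Figure 1). The substance of the theorem is the converse: an operator that is equivariant on plane waves is equivariant on all smooth fields.

Our observation is that the converse follows from a substitution. In the coordinates $u_i=e^{y_i}$, the monomial $u^\alpha$ is the plane wave $e^{\alpha\cdot y}$. A Taylor polynomial in $u$ is therefore a *finite* sum of plane waves, and a PDO cannot see the remainder at the point of expansion.

This note offers two things:

- A complete proof of the steerability theorem in which the only functions differentiated explicitly are exponentials.
- As a by-product, a finite set of frequencies on which it suffices to check the constraint.

### 1.1 Related work

**Equivariant PDO layers.** Shen et al. (2020) built group-equivariant layers from PDOs, and Finzi et al. (2021, Appendix E) derived an equivariance constraint for the operators in their continuous networks. The general result considered here is due to Jenner & Weiler (2022), who prove it twice: with an iterated chain rule (their Appendix G) and with Fourier transforms of distributions (their Appendix E). Shen et al. (2022) treat 3D rotations and operators of order at most two by comparing coefficients. More recent work addresses neighboring questions. Garbarz (2026) simplifies the *solution* of the constraint for kernels, and Ballerin & Grong (2026) classify nonlinear isometry-equivariant operators.

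**Symbols and plane waves.** Reading off the symmetries of an operator from its symbol is classical. See Folland (1995, Section 2A) and Rauch (n.d.) for scalar fields and rotations. Our proof of necessity is this classical computation, and we claim no novelty for it. It is also standard that a PDO only sees a finite Taylor expansion of its input. This underlies the jet description of invariant operators (see e.g. Nikolov & Valchev, 2004).

**Local expansions.** Expanding one function in powers of another goes back to Bürmann (Whittaker & Watson, 1927, Section 7.3). Matching Taylor expansions by sums of plane waves is a familiar device in numerical analysis (Cessenat & Després, 1998; Imbert-Gérard, 2015). Our Lemma 1 is an elementary instance of both ideas. What we add is its use for the sufficiency of the constraint, for which we know no earlier source.

## 2 Steerable PDOs and plane waves

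We use the setting of Jenner & Weiler (2022). Let $G\le\mathrm{GL}(d,\mathbb R)$ be any subgroup, with representations $\rho_{\rm in}$ on $\mathbb R^{c_{\rm in}}$ and $\rho_{\rm out}$ on $\mathbb R^{c_{\rm out}}$. No compactness, orthogonality or continuity is assumed. The feature spaces are $\mathcal F_{\rm in}=C^\infty(\mathbb R^d,\mathbb R^{c_{\rm in}})$ and $\mathcal F_{\rm out}=C^\infty(\mathbb R^d,\mathbb R^{c_{\rm out}})$. Translations $t\in\mathbb R^d$ and elements $g\in G$ act by

$$
(t\rhd f)(y)=f(y-t),\qquad (g\rhd f)(y)=\rho(g)f(g^{-1}y),
$$

where $\rho$ is $\rho_{\rm in}$ or $\rho_{\rm out}$ as appropriate. A map $\Phi:\mathcal F_{\rm in}\to\mathcal F_{\rm out}$ is *$G$-equivariant* if $\Phi(g\rhd f)=g\rhd\Phi(f)$ for all $g$ and $f$. Translation equivariance is defined in the same way. We abbreviate $g^{-T}=(g^{-1})^T$.

### 2.1 PDOs acting on plane waves

A PDO of order at most $m$ is a map $\sum_{|\alpha|\le m}c_\alpha\partial^\alpha$, where $\alpha\in\mathbb N_0^d$ is a multi-index, $|\alpha|=\alpha_1+\dots+\alpha_d$, and the coefficients $c_\alpha:\mathbb R^d\to\mathbb R^{c_{\rm out}\times c_{\rm in}}$ are smooth. If the coefficients are constant, we denote the operator by $D(P)$, where

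$$
P(\xi)=\sum_{|\alpha|\le m}c_\alpha\xi^\alpha .
$$

A *plane wave* is a field $w(y)=e^{\xi\cdot y}v$ with frequency $\xi\in\mathbb R^d$ and amplitude $v\in\mathbb R^{c_{\rm in}}$. The exponent is real, so $w\in\mathcal F_{\rm in}$. Since $\partial^\alpha w=\xi^\alpha w$, we have

$$
D(P)w=P(\xi)w. \tag{1}
$$

### 2.2 The equivariance constraint

Translations only force the coefficients to be constant.

**Proposition 1** (Jenner & Weiler, 2022). *A PDO is translation equivariant if and only if it equals $D(P)$ for a matrix of polynomials $P$.*

The main theorem deals with the group $G$.

**Theorem 1** (Jenner & Weiler, 2022). *Let $P$ be a $c_{\rm out}\times c_{\rm in}$ matrix of real polynomials in $d$ variables. Then $D(P)$ is $G$-equivariant if and only if*

$$
P(g^{-T}\xi)=\rho_{\rm out}(g)\,P(\xi)\,\rho_{\rm in}(g)^{-1}\qquad\text{for all } g\in G,\ \xi\in\mathbb R^d. \tag{2}
$$

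Both results are proved in Appendix A. The proof of Theorem 1 uses only finitely many frequencies, which gives the following.

**Corollary 1.** *Suppose that the entries of $P$ have degree at most $m$ and that $S$ generates $G$. Then $D(P)$ is $G$-equivariant as soon as the equation in (2) holds for all $g\in S$ and all $\xi\in\mathbb N_0^d$ with $\xi_1+\dots+\xi_d\le m$.*

For finite $S$, this is a finite linear system in the coefficients $c_\alpha$. The corollary could also be deduced from Theorem 1 and classical polynomial interpolation on these points (Nicolaides, 1972), but we will not need that.

### 2.3 Examples

The divergence has $P(\xi)=\xi^T$, with $\rho_{\rm in}(g)=g$ and $\rho_{\rm out}(g)=1$. Both sides of (2) equal $\xi^Tg^{-1}$, so it is equivariant under all of $\mathrm{GL}(d,\mathbb R)$. For the Laplacian between scalar fields, (2) reads $|g^{-T}\xi|^2=|\xi|^2$, which holds exactly for orthogonal $g$.

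To see why plane waves suffice, take $d=1$ and $m=2$. Near the origin, every smooth $f$ satisfies

$$
f(y)=f(0)+f'(0)(e^y-1)+\tfrac12\big(f''(0)-f'(0)\big)(e^y-1)^2+O(|y|^3).
$$

A second-order operator evaluated at the origin thus cannot distinguish $f$ from a combination of the three waves $1$, $e^y$ and $e^{2y}$. This remains true after rescaling or reflecting $y$, because the error is still $O(|y|^3)$.

## 3 Relation to other proofs

Table 1 lists what each proof of Theorem 1 needs. Besides the two proofs of Jenner & Weiler, it includes the two standard ways of completing the classical plane wave computation, both of which carry over to feature fields.

**Table 1:** Ingredients of proofs of Theorem 1.

| Proof | Ingredients |
|---|---|
| Jenner & Weiler, Appendix G | A formula for $\partial^\alpha(f\circ g^{-1})$, found by iterating the chain rule; its translation into an action on polynomials; injectivity of $P\mapsto D(P)$ |
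| Jenner & Weiler, Appendix E | A constraint for distributional convolutions; PDOs as such convolutions; Fourier transforms of tempered distributions under linear maps |
| Plane waves and Fourier analysis | Eq. (1); a cutoff to compact support; Fourier inversion; differentiation under the integral |
| Plane waves and symbols | Eq. (1); the iterated chain rule, to show that $f\mapsto g^{-1}\rhd D(P)(g\rhd f)$ is again a PDO; the fact that a PDO is determined by its symbol |
| This note | Eq. (1); Taylor's theorem |

The symbol argument is the closest competitor. It is already short, and our gain over it lies in the number of ingredients rather than the number of lines. Its two auxiliary facts about operators are replaced by a single theorem of calculus, and no transformed operator is ever constructed.

We do use that compositions of smooth maps are smooth, a fact that also underlies the definition of $g\rhd f$. We use no information about the form of their derivatives.

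## 4 Conclusion

The PDO steerability constraint is equivariance restricted to plane waves. Nothing is lost in this restriction, because at any point and to any finite order, a smooth field is a finite sum of plane waves. The argument also explains the shape of (2). The inverse transpose is how frequencies transform, and no determinant appears because nothing is integrated.

**Reproducibility statement.** Appendix A proves Proposition 1, Theorem 1 and Corollary 1 in full. It uses no result of Jenner & Weiler (2022).

## References

F. Ballerin and E. Grong. Equivariant nonlinear partial differential operators on constant curvature spaces. arXiv:2605.16847, 2026.

O. Cessenat and B. Després. Application of an ultra weak variational formulation of elliptic PDEs to the two-dimensional Helmholtz problem. *SIAM J. Numer. Anal.* 35, 1998.

M. Finzi, R. Bondesan, and M. Welling. Probabilistic numeric convolutional neural networks. *ICLR*, 2021. arXiv:2010.10876.

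G. B. Folland. *Introduction to Partial Differential Equations*, 2nd ed. Princeton University Press, 1995.

G. B. Folland. *Advanced Calculus*. Prentice Hall, 2002.

A. Garbarz. Bases of steerable kernels for equivariant CNNs: From 2D rotations to the Lorentz group. arXiv:2603.12459, 2026.

L.-M. Imbert-Gérard. Interpolation properties of generalized plane waves. *Numer. Math.* 131, 2015. arXiv:1402.1703.

E. Jenner and M. Weiler. Steerable partial differential operators for equivariant neural networks. *ICLR*, 2022. arXiv:2106.10163.

R. A. Nicolaides. On a class of finite elements generated by Lagrange interpolation. *SIAM J. Numer. Anal.* 9, 1972.

P. Nikolov and T. Valchev. Description of all conformally invariant differential operators, acting on scalar functions. arXiv:math-ph/0410056, 2004.

J. Rauch. Exercises on the Laplacian. Course notes, University of Michigan, n.d.

Z. Shen, L. He, Z. Lin, and J. Ma. PDO-eConvs: Partial differential operator based equivariant convolutions. *ICML*, 2020. arXiv:2007.10408.

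Z. Shen, T. Hong, Q. She, J. Ma, and Z. Lin. PDO-s3DCNNs: Partial differential operator based steerable 3D CNNs. *ICML*, 2022. arXiv:2208.03720.

E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*, 4th ed. Cambridge University Press, 1927.

## Supplementary material

## A Proof of the equivariance constraint

Fix $m\in\mathbb N_0$. A smooth vector-valued function $r$ is *$m$-flat at $x$* if $r(y)=O(|y-x|^{m+1})$ as $y\to x$. We use Taylor's theorem in the following form (Folland, 2002, Section 2.7, applied to each component).

**Taylor's theorem.** *If $F$ is smooth near $a\in\mathbb R^d$, there is exactly one polynomial $q$ of degree at most $m$ for which $F-q$ is $m$-flat at $a$, namely $q(u)=\sum_{|\alpha|\le m}\partial^\alpha F(a)(u-a)^\alpha/\alpha!$. In particular, if $F$ is itself $m$-flat at $a$, then $\partial^\alpha F(a)=0$ for $|\alpha|\le m$.*

### A.1 Translation equivariance

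*Proof of Proposition 1.* Each $\partial_i$ commutes with translations, so $D(P)$ does too.

Conversely, let $\Phi=\sum_\alpha c_\alpha\partial^\alpha$ be translation equivariant, and let $w(y)=e^{\xi\cdot y}v$. Evaluating $\Phi(t\rhd w)=t\rhd\Phi(w)$ at the point $t$ gives

$$
\sum_\alpha c_\alpha(t)\,\xi^\alpha v=\sum_\alpha c_\alpha(0)\,\xi^\alpha v .
$$

This holds for all $\xi$ and $v$, so $c_\alpha(t)=c_\alpha(0)$ for every $\alpha$ and $t$. ∎

### A.2 $G$-equivariance

*Proof of Theorem 1.* Let $D(P)$ have order at most $m$, and fix $g\in G$. Evaluated at the point $gx$, equivariance under $g$ says that

$$
\big(D(P)(g\rhd f)\big)(gx)=\rho_{\rm out}(g)\,\big(D(P)f\big)(x) \tag{3}
$$

for all $f\in\mathcal F_{\rm in}$ and $x\in\mathbb R^d$. We fix $x$ and consider two kinds of fields.

*Plane waves.* If $f(y)=e^{\xi\cdot y}v$, then $(g\rhd f)(y)=e^{(g^{-T}\xi)\cdot y}\rho_{\rm in}(g)v$ is again a plane wave. Applying (1) on both sides and canceling $e^{\xi\cdot x}$ turns (3) into

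$$
P(g^{-T}\xi)\,\rho_{\rm in}(g)\,v=\rho_{\rm out}(g)\,P(\xi)\,v .
$$

So (3) holds for all plane waves of frequency $\xi$ if and only if (2) holds for this $g$ and $\xi$. In particular, (2) is necessary.

*Flat fields.* If $f$ is $m$-flat at $x$, then $g\rhd f$ is $m$-flat at $gx$, because $|g^{-1}y-x|\le\|g^{-1}\|\,|y-gx|$. By Taylor's theorem, both sides of (3) are zero.

By Lemma 1 below, every $f$ is a finite sum of fields of these two kinds. Since (3) is linear in $f$, the constraint (2) is also sufficient. ∎

**Lemma 1.** *For every $f\in\mathcal F_{\rm in}$ and $x\in\mathbb R^d$, there are vectors $v_\alpha\in\mathbb R^{c_{\rm in}}$ such that $f(y)-\sum_{|\alpha|\le m}e^{\alpha\cdot y}v_\alpha$ is $m$-flat at $x$.*

*Proof.* The function $u\mapsto f(\log u_1,\dots,\log u_d)$ is smooth on $(0,\infty)^d$. Expand it at $a=(e^{x_1},\dots,e^{x_d})$ and write its Taylor polynomial in monomials:

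$$
f(\log u_1,\dots,\log u_d)=\sum_{|\alpha|\le m}u^\alpha v_\alpha+O\big(|u-a|^{m+1}\big).
$$

Now put $u_i=e^{y_i}$. Then $u^\alpha=e^{\alpha\cdot y}$, and $|u-a|=O(|y-x|)$ as $y\to x$. ∎

*Proof of Corollary 1.* The proof of Theorem 1 treats each $g$ separately, and its sufficiency part uses only the frequencies $\alpha\in\mathbb N_0^d$ with $|\alpha|\le m$ from Lemma 1. Hence $D(P)$ commutes with the action of every $g\in S$. It then commutes with their inverses and products, and so with all of $G$. ∎
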